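# Exact Variance and Optimal Randomized Saturation Designs under Interference of Any Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized saturation design distributes a list of treatment proportions among clusters at random, and then randomizes within each cluster. Under linear interference, Cai, Pouget-Abadie and Airoldi approximated the variance of the difference-in-means estimator for many large clusters and minimized it over symmetric lists. We give the exact finite-sample variance for every weighted network and optimize over all lists. Symmetry can be arbitrarily costly, even when half of the units are treated. We then allow interference of any polynomial order $d$. With real-valued proportions, the variance and the mean-squared error each have a minimizer that, apart from at most one cluster, uses either at most $d+1$ proportions, or $d$ proportions together with $0$ and $1$. This is sharp: for $d\ge1$, every implementable design of these two forms uniquely minimizes the mean-squared error for some outcomes of order $d$. Finally, we add arbitrary interference inside clusters. With $M$ clusters of bounded influence, $d+2$ proportions and a bounded number of exceptional clusters attain the optimal standard deviation up to $O(1/M)$. One more proportion suffices for the root mean-squared error.

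**Keywords:** Causal Inference, Interference, Saturation Designs, Optimal Design, Symmetric Polynomials

## 1 Introduction

Experimental units often come in clusters, such as classrooms, villages or online communities, and the treatment of one unit may change the outcomes of others. Treating the same fraction of every cluster protects against differences between clusters but misses most of the spillover. Treating whole clusters captures more of the spillover, usually at a cost in variance. The randomized saturation designs of Hudgens and Halloran (2008) cover the ground between these extremes. They leave the experimenter to decide how many treatment proportions to use, and which ones.

Most work on this choice restricts the interference or the candidate designs. With isolated clusters, Baird et al. (2018) derive optimal designs for regression estimands, Cruces et al. (2025) optimize the shares of clusters given to fixed proportions, and Offer-Westort and Dimmery (2026) tune a one-parameter Dirichlet family. With interference across clusters, Yu et al. (2022) analyze a baseline-adjusted estimator, and Viviano et al. (2023) consider designs with two proportions. Cortez-Rodriguez et al. (2023) and Eichhorn et al. (2024) study polynomial outcome models using other estimators. Recent minimax results choose both the design and the estimator against a class of outcomes (Borusyak et al., 2026; Kandiros et al., 2026; Karwa and Airoldi, 2026), which differs from optimizing a saturation design for given outcomes.

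The closest work is Cai, Pouget-Abadie and Airoldi (2022), henceforth CPA. They allow heterogeneous linear interference within and across clusters. Their Theorem 9 approximates the variance of the difference-in-means estimator through four moments of the proportions, as the number and size of the clusters diverge. Their Proposition 13 minimizes this approximation among vectors symmetric about their mean. To our knowledge, the unrestricted problem has not been solved.

### Our contribution

We first replace the approximation by an identity, valid for any weighted directed network with at least four clusters of at least four units (Theorem 3). The corrections can be of order $1/N$ for $N$ units, so they are not absorbed by the $o(1/N)$ remainder stated in CPA. The moment representation extends to interference of any order $d$ (Theorem 5).

Our main results describe the optimal designs. Without symmetry or asymptotics, $d+2$ proportions and one exceptional cluster suffice (Theorem 7). Conversely, every implementable design in the class we identify is uniquely optimal for some outcomes (Theorem 11). For linear interference, the global optimum over $M$ clusters is found by minimizing $O(M^2)$ univariate quartics. It can have variance zero while every symmetric design has variance at least $1/(9N)$.

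Lastly, we remove the polynomial restriction on interference inside clusters (Theorem 13). The number of proportions needed is then controlled by the order of the remaining, cross-cluster component.

Several tools are classical. The variance calculation uses the orthogonal decomposition of permutation statistics (Hoeffding, 1951; Zhao et al., 1997). Our designs have the supports of principal representations in moment theory (Karlin and Studden, 1966), whose role in regression design goes back to de la Garza (1954). That theory allows arbitrary weights, whereas ours must be multiples of $1/M$. We therefore adapt the half-degree principle (Timofte, 2003; Riener, 2012). By itself it would allow $d+3$ heavily used proportions, and we sharpen it by a second-order argument of the kind used for Vandermonde varieties (Arnold, 1986). Theorem 13(a) uses the pigeonhole argument of Eisenbrand and Shmonin (2006).

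Section 2 treats polynomial interference, Section 3 adds arbitrary interference within clusters, and Section 4 discusses practical use and limitations. Proofs are in the appendices.

## 2 Randomized Saturation Designs

This section gives the exact bias and variance of the estimator and then optimizes the design.

### 2.1 Definitions

There are $N=Mm$ units in $M\ge2$ clusters $\mathcal C_1,\dots,\mathcal C_M$ of size $m\ge2$. The number $n_t$ of treated units is fixed, with $0<n_t<N$. Put
$$\mu=n_t/N,\qquad \sigma=\mu(1-\mu),\qquad \lambda=1-2\mu,\qquad \kappa=N\sigma .$$
Let $\mathcal S$ be the set of $\pi\in[0,1]^M$ with average $\mu$. Let $\mathcal S_m\subset\mathcal S$ consist of the *implementable* vectors, for which every $m\pi_j$ is an integer.

**Definition 1.** The *randomized saturation design* with vector $\pi\in\mathcal S_m$ assigns the coordinates of $\pi$ to the clusters by a uniformly random permutation. Then, independently across clusters, a cluster with proportion $p$ has a uniformly random set of $mp$ units treated.

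Vectors that differ by a rearrangement define the same design. The distinct values in $\pi$ are its *levels*, and those in $(0,1)$ are *interior*. The central moments are $\mu_r=M^{-1}\sum_j(\pi_j-\mu)^r$.

Let $Z\in\{0,1\}^N$ be the assignment and let $Y_i(z)$ be the fixed potential outcomes. The total treatment effect and the difference-in-means estimator are
$$TTE=\frac1N\sum_i\{Y_i(\mathbf 1)-Y_i(\mathbf 0)\},\qquad \hat\tau=\frac1\kappa\sum_i(Z_i-\mu)Y_i(Z). \tag{1}$$
The mean-squared error (MSE) is $\mathbb E(\hat\tau-TTE)^2$.

**Definition 2.** Outcomes have *interference of order $d$* if, for every $i$ and each value of $z_i$, $Y_i(z)$ is a polynomial of degree at most $d$ in the other treatments.

Order zero is the stable unit treatment value assumption (SUTVA). No relation between the interference and the clusters is assumed.

We write $\mathbb S(a,b)$ for the sample covariance of two vectors, with divisor one less than their length, and $\mathbb S(a)=\mathbb S(a,a)$. For unit-level vectors, $\mathbb S_j$ is the same operation restricted to $\mathcal C_j$.

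### 2.2 Bias and variance under a linear interference model

Consider the model
$$Y_i(z)=\alpha_i+\beta_iz_i+\sum_{k\ne i}T_{ik}z_k, \tag{2}$$
where $T$ is any real matrix with zero diagonal, and set $\gamma_i=\sum_kT_{ik}$. The model of CPA is the case $T_{ik}=\gamma_i\mathbb I\{k\in\mathcal N_i\}/|\mathcal N_i|$, where $\mathcal N_i$ is the neighborhood of $i$. Following their notation, let
$$D_{ik}=T_{ik}+T_{ki},\qquad D_i^{(l)}=\sum_{k\in\mathcal C_l}D_{ik},\qquad D^{(jl)}=\sum_{i\in\mathcal C_j}D_i^{(l)},\qquad \gamma'=\frac1{2N}\sum_jD^{(jj)}.$$

Assume $M,m\ge4$ and put $W_i=\alpha_i+(1-\mu)\beta_i+\mu\gamma_i$. For each cluster $j$, define
$$a_j=\sum_{i\in\mathcal C_j}W_i-\frac{\lambda D^{(jj)}}{2(m-1)},\qquad b_j=\frac{mD^{(jj)}}{2(m-1)}-\frac1{M-2}\sum_{l\ne j}D^{(jl)}.$$
For each unit $i\in\mathcal C_j$, define
$$\bar D_i=\frac1{M-1}\sum_{l\ne j}D_i^{(l)},\qquad u_i=W_i-\frac{\lambda D_i^{(j)}}{m-2},\qquad c_i=\frac{mD_i^{(j)}}{m-2}-\bar D_i .$$

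We also need the parts of the network that are not additive in rows and columns. Let $\rho_j$, $\rho_{jl}$ and $\rho_0$ be the minima, over real vectors $s$ and $t$, of
$$\sum_{i<k\in\mathcal C_j}(D_{ik}-t_i-t_k)^2,\qquad \sum_{i\in\mathcal C_j,\,k\in\mathcal C_l}(D_{ik}-s_i-t_k)^2,\qquad \sum_{j<l}(D^{(jl)}-t_j-t_l)^2,$$
respectively. Set
$$K_w=\frac{m^3\sum_{j=1}^M\rho_j}{(m-1)(m-2)(m-3)},\qquad K_b=\frac{m^2\sum_{j<l}\rho_{jl}}{(m-1)^2},\qquad K_c=\frac{M\rho_0}{(M-1)(M-2)(M-3)},$$
and let $K=K_w+K_b$ and $K'=K_w-K_b/(M-1)$. Finally, set
$$\begin{aligned}
H&=\frac{mM}{M-2}\sum_j\sum_{l\ne j}\mathbb S_j(D^{(l)}-\bar D),& A_0&=m\sum_j\mathbb S_j(u)-\frac{m-1}{m^2}K_w,\\
A_1&=2m\sum_j\mathbb S_j(u,c),& A_2&=m\sum_j\mathbb S_j(c)-\frac H{M-1}.
\end{aligned}$$
None of these quantities depends on the choice of $\pi\in\mathcal S_m$.

**Theorem 3.** *Under model (2) with $M,m\ge4$, every $\pi\in\mathcal S_m$ satisfies*
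$$\mathbb E[\hat\tau]=\bar\beta+\frac{\gamma'(m\mu_2-\sigma)}{\sigma(m-1)}-\frac{(\bar\gamma-\gamma')\mu_2}{\sigma(M-1)},$$
$$\operatorname{Var}[\hat\tau]=V_0+V_1\mu_2+V_2\mu_2^2+V_3\mu_3+V_4(\mu_4-\mu_2^2), \tag{3}$$
*where*
$$\begin{aligned}
\kappa^2V_0&=\sigma A_0+\sigma^2K,\\
\kappa^2V_1&=M\mathbb S(a)-A_0+\lambda A_1+\sigma(A_2+H-2K)+\lambda^2K',\\
\kappa^2V_2&=(M-2)^2K_c-A_2-H+K,\\
\kappa^2V_3&=2M\mathbb S(a,b)-A_1+\lambda A_2-2\lambda K',\\
\kappa^2V_4&=M\mathbb S(b)-(M-1)K_c-A_2+K'.
\end{aligned}$$

The proof is in Appendix A. Since $TTE=\bar\beta+\bar\gamma$, the MSE also has the form (3), with different $V_0,V_1,V_2$. Equation (3) has the same shape as the formula in CPA, but its coefficients differ and it has no remainder.

**Example 4 (Size of the correction).** Let the network consist of a complete graph on each cluster, and let $\mu=1/2$. Choose signs $\epsilon_j$ with sum zero. For $i\in\mathcal C_j$, set $\alpha_i=-\epsilon_j/2$, $\beta_i=0$ and $\gamma_i=\epsilon_j$. Theorem 3 gives
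$$\operatorname{Var}[\hat\tau]=\frac{16}{M-1}\,\frac{m^2}{(m-1)^2}\,(\mu_4-\mu_2^2).$$
The coefficients in Corollary 12 of CPA give this expression without the factor $m^2/(m-1)^2$. If the levels $0,\frac12,1$ have shares $\frac14,\frac12,\frac14$, the difference is at least $1/(2N)$. Their approximation has a small relative error here, but its absolute error is not $o(1/N)$.

### 2.3 Bias and variance under higher-order interference

Give $\mu_r$ weight $r$, and give a product the sum of the weights of its factors.

**Theorem 5.** *Under interference of order $d$, the bias of $\hat\tau$ on $\mathcal S_m$ is a polynomial of weight at most $d+1$ in the central moments of $\pi$. The variance and the MSE are polynomials of weight at most $2d+2$ in these moments. The coefficients depend only on the outcomes, the clusters and $n_t$.*

The proof, in Appendix B.1, is constructive. For $d=0$, the variance is affine in $\mu_2$, as in Proposition 4 of CPA. For $d=1$, it has the form (3), even when spillovers depend on a unit's own treatment.

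### 2.4 Choosing an optimal distribution of $\pi$

Let $f$ be a polynomial supplied by Theorem 3 or 5 for the variance or the MSE. Like CPA, we first allow the proportions to be real numbers. We keep $M$ finite and minimize $f$ over all of $\mathcal S$.

#### 2.4.1 Reduced designs

**Definition 6.** A vector is *$d$-reduced* if it has at most $d+1$ levels, or has $d+2$ levels that include both $0$ and $1$.

**Theorem 7.** *Under interference of order $d$, the objective $f$ has a global minimizer $\pi^*$ on $\mathcal S$ with the following properties.*

*(a) It has at most $d+1$ interior levels.*

*(b) If it has $d+1$ interior levels and also uses $0$ or $1$, then some interior level is used by only one cluster.*

*In particular, $\pi^*$ is $d$-reduced after deleting at most one coordinate.*

The proof is in Appendix B.2. The $0$-reduced designs are the stratified and cluster-based designs, which CPA showed to be optimal under SUTVA. The exceptional cluster is needed already in that case, when $V_1<0$ and $M\mu$ is not an integer. For $d=1$, the theorem solves the unrestricted problem.

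**Corollary 8.** *Under interference of order one, and in particular under model (2), $f$ is minimized on $\mathcal S$ by a vector of one of the forms*
$$(s,\dots,s,t,\dots,t)\qquad\text{or}\qquad(0,\dots,0,1,\dots,1,s,\dots,s,t),$$
*where $s,t\in[0,1]$ and blocks may be empty.*

There are $O(M^2)$ choices of block lengths. For each choice, the constraint on the mean leaves at most a line segment, on which $f$ is a univariate polynomial of degree at most four. It is enough to compare the endpoints and the roots of its derivative.

**Example 9 (The cost of symmetry).** Take the network of Example 4, with $\mu=1/2$, $4\mid M$ and $6\mid m$. Choose signs $\epsilon_j$ with sum zero, and signs $\eta_i$ with sum zero in each cluster. For $i\in\mathcal C_j$, set
$$\alpha_i=-\frac{\epsilon_j}6-\frac{2\eta_i}3,\qquad \beta_i=\frac{\epsilon_j+\eta_i}m,\qquad \gamma_i=(m-1)\beta_i .$$
These parameters are bounded and belong to the model of CPA. Every design is unbiased, because $\bar\beta=\bar\gamma=\gamma'=0$. We have $a_j=m\epsilon_j/3$ and $b_j=m\epsilon_j$. Up to cluster constants, $u_i=-\eta_i/6$ and $c_i=\eta_i$. Also $H=K_w=K_b=K_c=0$. If $x$ is a uniformly chosen coordinate of $\pi-\frac12$, Theorem 3 gives
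$$\operatorname{Var}[\hat\tau]=\frac{16}{M-1}\operatorname{Var}\Big[x^2+\frac x3\Big]+\frac{16}{M(m-1)}\mathbb E\Big[\Big(\frac14-x^2\Big)\Big(x-\frac16\Big)^2\Big].$$
For a symmetric design the odd moments vanish, so
$$\operatorname{Var}[\hat\tau]\ge\frac{16}N\Big(\frac{\mu_2}9+\frac{1/4-\mu_2}{36}\Big)\ge\frac1{9N}.$$
The design with one quarter of the clusters at $0$ and the rest at $2/3$ has variance zero.

#### 2.4.2 Rounding

Any vector in $\mathcal S$ can be made implementable by rounding each $m\pi_j$ to its floor or ceiling while preserving the total. At a minimizer, the cost is of second order.

**Proposition 10.** *Let $\pi'\in\mathcal S_m$ be such a rounding of a minimizer of $f$ on $\mathcal S$, and let $\delta=\min(\mu,1-\mu)$. Then*
$$f(\pi')-\min_{\mathcal S_m}f\le\frac{(2d+2)^4}{\delta^2m^2}\Big(\max_{\mathcal S}f-\min_{\mathcal S}f\Big).$$
*In model (2), suppose that $1/\delta$, the entries of $\alpha$ and $\beta$, and the absolute row and column sums of $T$ are bounded. Then the excess variance is $O(1/(Nm))$.*

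The proof is in Appendix B.3. In the linear model, the exact minimum on $\mathcal S_m$ can also be computed in $O(N^3m)$ arithmetic operations. With $k_j=m\pi_j$, expression (3) is a function of $\sum_jk_j^2$ plus a sum of one-cluster terms. Dynamic programming over $j$ and the partial sums of $k_j$ and $k_j^2$ therefore applies.

#### 2.4.3 Sharpness

No reduced design can be discarded without further assumptions on the outcomes.

**Theorem 11.** *Let $d\ge1$, and let $\pi\in\mathcal S_m$ be $d$-reduced.*

*(a) There are outcomes of order $d$ for which $\pi$ has MSE zero and every other design in $\mathcal S_m$ has positive MSE.*

*(b) There is a constant $M_0(d)$ such that, if $M\ge M_0(d)$ and $\pi$ has $d+2$ levels, then $\pi$ is the unique variance-minimizing design in $\mathcal S_m$ for some outcomes of order $d$.*

The proof is in Appendix B.4. Each of the $d+2$ levels may carry a fixed positive share of the clusters as $M$ grows. The number $d+2$ is thus sharp for both objectives, even when a bounded number of exceptional clusters is allowed.

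### 2.5 Extensions

The proof of Theorem 7 uses only the degree and symmetry of $f$. It therefore applies to the variance or MSE averaged over a prior on order-$d$ outcomes with finite second moments. Drawing $\pi$ itself at random from $\mathcal S_m$ gives no further gain, because the MSE is linear and the variance is concave under mixing.

The polynomial model need only be approximate. Changing every potential outcome by at most $\varepsilon$ changes $\hat\tau-TTE$ by at most $4\varepsilon$. A design that minimizes the MSE in an $\varepsilon$-accurate model thus has root mean-squared error within $8\varepsilon$ of the true optimum.

## 3 Saturation Designs under Arbitrary Within-cluster Interference

Thresholds and congestion inside a cluster may have no good low-degree approximation. We now allow such effects, working throughout with implementable designs.

**Assumption 12.** Each outcome is a sum $Y_i=Y_i^{\rm in}+Y_i^{\rm out}$. The term $Y_i^{\rm in}$ is an arbitrary function of the treatments in the cluster of $i$, and the terms $Y_i^{\rm out}$ have interference of order $d$.

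The case $d=0$ is unrestricted partial interference. Under Assumption 12, the variance is no longer a function of boundedly many moments. It is, however, concave in the distribution of the proportions once their first $d+1$ moments are fixed. This leads to the following result.

**Theorem 13.** *Suppose that Assumption 12 holds.*

*(a) Some exact minimizer of the variance on $\mathcal S_m$ has level multiplicities $h_1\ge h_2\ge\cdots$ satisfying*
$$(h_s+1)^{s-d-2}\le s^{d+2}\,m^{(d+1)(d+2)/2}\qquad\text{for all }s\ge d+3. \tag{4}$$
*Hence it has $O_d(\log m)$ levels, and the number of clusters outside its $d+2$ most used levels is bounded independently of $M$. If $Y^{\rm in}=0$, the same holds for the MSE.*

*(b) Let $M\ge2d+2$. Suppose that, for every $z\in\{0,1\}^N$, changing the treatments in one cluster changes $\kappa^{-1}\sum_i(z_i-\mu)Y_i(z)$ by at most $L/M$. Put $C_d=(6d+6)\binom{4d+3}{2d+2}$. Then some $\pi\in\mathcal S_m$, with all but at most $d+1$ clusters on at most $d+2$ levels, satisfies*
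$$\sqrt{\operatorname{Var}_\pi[\hat\tau]}\le\min_{\mathcal S_m}\sqrt{\operatorname{Var}[\hat\tau]}+\frac{C_dL}M .$$
*The same bound holds for the root mean-squared error, for some design with all but at most $d+2$ clusters on at most $d+3$ levels.*

The proof is in Appendix C. Part (b) is uniform in the cluster size. Under partial interference with $|Y_i|\le B$, one may take $L=2B/\sigma$. Up to $O(1/M)$, two levels and one extra cluster then suffice for the standard deviation, and three levels and two extra clusters suffice for the root mean-squared error. This slack is negligible when the optimum is of order $M^{-1/2}$ or larger.

## 4 Conclusion and Practical Considerations

For the difference-in-means estimator, the order of interference determines how many proportions may be needed. Under linear interference, the experimenter can restrict attention to two levels, or to pure control, pure treatment and one intermediate level, apart from one exceptional cluster and rounding. The levels should not be forced to be symmetric.

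Finding the best levels requires a pilot study or a prior, although the class of candidate designs does not. Our results assume equal cluster sizes and a fixed treatment budget. Theorem 7 concerns real proportions, while Proposition 10 and Theorem 13 give the guarantees for integer counts. We have not optimized the constants in those two results, and we do not claim that $d+3$ in Theorem 13(b) is sharp.

## References

Arnold, V. I. (1986). Hyperbolic polynomials and Vandermonde mappings. *Functional Analysis and Its Applications* 20.

Baird, S., Bohren, J. A., McIntosh, C. and Özler, B. (2018). Optimal design of experiments in the presence of interference. *Review of Economics and Statistics* 100.

Borusyak, K., Hull, P. and Munro, E. (2026). Robust signal maximization in spillover experiments. arXiv:2607.18601.

Cai, C., Pouget-Abadie, J. and Airoldi, E. M. (2022). Optimizing randomized and deterministic saturation designs under interference. arXiv:2203.09682.

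Cortez-Rodriguez, M., Eichhorn, M. and Yu, C. L. (2023). Exploiting neighborhood interference with low order interactions under unit randomized design. arXiv:2208.05553.

Cruces, G., Tortarolo, D. and Vazquez-Bare, G. (2025). Design of partial population experiments with an application to spillovers in tax compliance. *Review of Economics and Statistics*.

de la Garza, A. (1954). Spacing of information in polynomial regression. *Annals of Mathematical Statistics* 25.

Eichhorn, M., Khan, S., Ugander, J. and Yu, C. L. (2024). Low-order outcomes and clustered designs: combining design and analysis for causal inference under network interference. arXiv:2405.07979.

Eisenbrand, F. and Shmonin, G. (2006). Carathéodory bounds for integer cones. *Operations Research Letters* 34.

Hoeffding, W. (1951). A combinatorial central limit theorem. *Annals of Mathematical Statistics* 22.

Hudgens, M. G. and Halloran, M. E. (2008). Toward causal inference with interference. *Journal of the American Statistical Association* 103.

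Kandiros, V., Harshaw, C. and Sävje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems*. Interscience.

Karwa, V. and Airoldi, E. M. (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.

Nocedal, J. and Wright, S. J. (2006). *Numerical Optimization*, 2nd ed. Springer.

Offer-Westort, M. and Dimmery, D. (2026). Designing multi-arm experiments for global average treatment effects under partial interference. arXiv:2101.12318.

Riener, C. (2012). On the degree and half-degree principle for symmetric polynomials. *Journal of Pure and Applied Algebra* 216.

Timofte, V. (2003). On the positivity of symmetric polynomial functions. I: General results. *Journal of Mathematical Analysis and Applications* 284.

Viviano, D., Lei, L., Imbens, G., Karrer, B., Schrijvers, O. and Shi, L. (2023). Causal clustering: design of cluster experiments under network interference. arXiv:2310.14983.

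Yu, C. L., Airoldi, E. M., Borgs, C. and Chayes, J. T. (2022). Estimating total treatment effect in randomized experiments with unknown network structure. arXiv:2205.12803.

Zhao, L., Bai, Z., Chao, C.-C. and Liang, W.-Q. (1997). Error bound in a central limit theorem of double-indexed permutation statistics. *Annals of Statistics* 25.

## A Analysis of the Linear Interference Model

### A.1 Permutation statistics

Write $(n)_r=n(n-1)\cdots(n-r+1)$. Let $y$ be a uniformly random rearrangement of $n$ numbers with empirical distribution $\nu$. For functions $g_1,\dots,g_n$ with average $\bar g$, the variance formula of Hoeffding (1951) reads
$$\operatorname{Var}\sum_ig_i(y_i)=\frac n{n-1}\sum_i\operatorname{Var}_\nu(g_i-\bar g). \tag{5}$$
We also need its quadratic counterpart.

**Lemma 14.** *Suppose that $n\ge4$ and $\sum_iy_i=0$, and put $s_r=\sum_iy_i^r$. Let $A$ be symmetric with zero diagonal, row sums $A_{i+}$ and total $A_{++}$. Then*
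$$\sum_{i<k}A_{ik}y_iy_k=\frac{A_{++}s_2}{2(n-1)(n-2)}-\frac1{n-2}\sum_iA_{i+}y_i^2+R,$$
*where $\mathbb E[R\mid y_i]=0$ for all $i$. Moreover, $\mathbb ER^2=\theta\min_t\sum_{i<k}(A_{ik}-t_i-t_k)^2$, with*
$$\theta=\tfrac14\mathbb E[(y_1-y_2)^2(y_3-y_4)^2]=\frac{(n^2-3n+3)s_2^2-n(n-1)s_4}{(n)_4}.$$

*Proof.* For $i\ne k$, put
$$A^\circ_{ik}=A_{ik}-\frac{A_{i+}+A_{k+}}{n-2}+\frac{A_{++}}{(n-1)(n-2)},$$
and let $R=\sum_{i<k}A^\circ_{ik}y_iy_k$. The decomposition follows from $\sum_{k\ne i}y_k=-y_i$. The rows of $A^\circ$ sum to zero, so $A^\circ$ is the residual of the stated least-squares problem. Its entries sum to zero both over the pairs containing $i$ and over those avoiding $i$. Exchangeability then gives $\mathbb E[R\mid y_i]=0$.

Let $\rho=\sum_{i<k}(A^\circ_{ik})^2$. In the expansion of $R^2$, the coefficients of equal, overlapping and disjoint pairs sum to $\rho$, $-2\rho$ and $\rho$. Hence
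$$\mathbb ER^2=\rho\,\mathbb E[y_1^2y_2^2-2y_1^2y_2y_3+y_1y_2y_3y_4]=\rho\theta.$$
The three moments are $(s_2^2-s_4)/(n)_2$, $(2s_4-s_2^2)/(n)_3$ and $(3s_2^2-6s_4)/(n)_4$, which gives the second expression for $\theta$. ∎

### A.2 Proof of Theorem 3

Put $X_i=Z_i-\mu$. Since $X_iZ_i=(1-\mu)X_i+\sigma$, equations (1) and (2) give
$$\kappa(\hat\tau-\bar\beta)=\sum_iW_iX_i+\sum_{i<k}D_{ik}X_iX_k. \tag{6}$$
We have $\mathbb EX_i=0$. For distinct units, $\mathbb EX_iX_k$ equals $(m\mu_2-\sigma)/(m-1)$ within a cluster and $-\mu_2/(M-1)$ across clusters. This proves the formula for the mean.

**Decomposition.** Let $\mu+x_j$ be the proportion received by cluster $j$. For $i\in\mathcal C_j$, write $X_i=x_j+e_i$. Put $v_j=(\mu+x_j)(1-\mu-x_j)=\sigma+\lambda x_j-x_j^2$. Then
$$\sum_jx_j=0,\qquad\sum_{i\in\mathcal C_j}e_i=0,\qquad e_i^2=v_j+(\lambda-2x_j)e_i .$$
Lemma 14, applied within cluster $j$ conditionally on $x$, gives
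$$\sum_{i<k\in\mathcal C_j}D_{ik}e_ie_k=-\frac{D^{(jj)}v_j}{2(m-1)}-\frac{\lambda-2x_j}{m-2}\sum_{i\in\mathcal C_j}D_i^{(j)}e_i+R_j .$$
Apply the lemma also to $\sum_{j<l}D^{(jl)}x_jx_l$, and call the remainder $R_0$. Put $R_{jl}=\sum_{i\in\mathcal C_j,k\in\mathcal C_l}D_{ik}e_ie_k$. Up to a nonrandom constant, (6) becomes
$$\Big\{\sum_j(a_jx_j+b_jx_j^2)+R_0\Big\}+\Big\{\sum_it_ie_i+\sum_{j=1}^MR_j+\sum_{j<l}R_{jl}\Big\}, \tag{7}$$
where, for $i\in\mathcal C_j$,
$$t_i=u_i+c_ix_j+\sum_{l\ne j}(D_i^{(l)}-\bar D_i)x_l .$$
The first brace is a function of $x$, and the second has mean zero given $x$. Their variances therefore add.

**First stage.** By (5) and Lemma 14, the first brace has variance
$$M\{\mathbb S(a)\mu_2+2\mathbb S(a,b)\mu_3+\mathbb S(b)(\mu_4-\mu_2^2)\}+K_c\{(M-2)^2\mu_2^2-(M-1)(\mu_4-\mu_2^2)\}. \tag{8}$$

**Second stage.** Given $x$, the clusters are independent. The covariance matrix of $e$ in cluster $j$ is $mv_j/(m-1)$ times the centering projection. By independence and Lemma 14, the linear term, the $R_j$ and the $R_{jl}$ are mutually uncorrelated. If $k$ units of cluster $j$ are treated, the factor $\theta$ for $R_j$ is
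$$\frac{k(k-1)(m-k)(m-k-1)}{(m)_4}=\frac{m^4}{(m)_4}\Big(v_j^2-\frac{m-1}{m^2}v_j\Big).$$
The conditional variance of the second brace is therefore
$$m\sum_jv_j\mathbb S_j(t)+\frac{m^4}{(m)_4}\sum_{j=1}^M\rho_j\Big(v_j^2-\frac{m-1}{m^2}v_j\Big)+\frac{m^2}{(m-1)^2}\sum_{j<l}\rho_{jl}v_jv_l. \tag{9}$$

Given $x_j$, the other coordinates of $x$ are uniformly rearranged. Their sum of squared deviations from their own mean is $M\{\mu_2-x_j^2/(M-1)\}$. Since $\sum_{l\ne j}(D_i^{(l)}-\bar D_i)=0$, equation (5) yields
$$\mathbb E[\mathbb S_j(t)\mid x_j]=\mathbb S_j(u+cx_j)+\frac M{M-2}\Big(\mu_2-\frac{x_j^2}{M-1}\Big)\sum_{l\ne j}\mathbb S_j(D^{(l)}-\bar D).$$
Let $\omega=\operatorname{Var}v_j=\lambda^2\mu_2-2\lambda\mu_3+\mu_4-\mu_2^2$. The remaining moments are
$$\mathbb Ev_j=\sigma-\mu_2,\qquad\mathbb Ev_jx_j=\lambda\mu_2-\mu_3,\qquad\mathbb Ev_jx_j^2=\sigma\mu_2+\lambda\mu_3-\mu_4,$$
$$\mathbb Ev_j^2=(\sigma-\mu_2)^2+\omega,\qquad\mathbb Ev_jv_l=(\sigma-\mu_2)^2-\frac\omega{M-1}\quad(j\ne l).$$
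Thus (9) has expectation
$$(A_0+H\mu_2)(\sigma-\mu_2)+A_1(\lambda\mu_2-\mu_3)+A_2(\sigma\mu_2+\lambda\mu_3-\mu_4)+K(\sigma-\mu_2)^2+K'\omega .$$
Adding (8) and collecting terms proves (3). ∎

## B Analysis of Polynomial Interference

Throughout Appendices B and C, $n=d+1$ and $k_j=\sum_{i\in\mathcal C_j}z_i$.

### B.1 Proof of Theorem 5

Let $P_1$ and $P_0$ be the polynomials giving $Y_i$ when $z_i=1$ and $z_i=0$. Then
$$(z_i-\mu)Y_i(z)=(1-\mu)z_iP_1-\mu(1-z_i)P_0 .$$
So $\hat\tau-TTE$ has degree at most $n$ in $Z$, and its square has degree at most $2n$. Using $Z_i^2=Z_i$, we may take both to be multilinear.

If a set $I$ has $r_j$ units in cluster $j$, then
$$\mathbb E\prod_{i\in I}Z_i=\frac1{M!}\sum_P\prod_j\frac{(m\pi_{P(j)})_{r_j}}{(m)_{r_j}}, \tag{10}$$
where $P$ ranges over permutations. This is a symmetric polynomial of degree at most $|I|$ in $\pi$, and hence in the differences $\pi_j-\mu$. Every symmetric polynomial of degree at most $r$ is a polynomial of weight at most $r$ in the power sums. The power sums of these differences are $0,M\mu_2,M\mu_3,\dots$. This proves the claims for the bias and the MSE. The variance is the MSE minus the squared bias. ∎

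### B.2 Proof of Theorem 7 and Corollary 8

Put $p_r(y)=\sum_jy_j^r$. The objective is a polynomial of weight at most $2n$ in $p_1,\dots,p_{2n}$. Take any minimizer on $\mathcal S$, and let $\mathcal K\subset\mathcal S$ be the compact set of vectors sharing its values of $p_1,\dots,p_n$.

No monomial of weight at most $2n$ has two factors of index above $n$. On $\mathcal K$, therefore,
$$f(y)=\text{const}+\Phi(y),\qquad\Phi(y)=\sum_j\phi(y_j),$$
where $\phi$ is a linear combination of $t^{n+1},\dots,t^{2n}$. If $\phi=0$, every point of $\mathcal K$ minimizes $f$, and we redefine $\phi(t)=t^{n+1}$. In both cases $\phi\ne0$, and every minimizer of $\Phi$ on $\mathcal K$ minimizes $f$ on $\mathcal S$. Among the minimizers of $\Phi$, choose $\pi^*$ with the smallest $p_{n+1}$.

**Part (a).** We use the perturbation of Riener (2012). Suppose that $n+1$ coordinates of $\pi^*$ are distinct and interior, and let $w$ be the monic polynomial with these roots. For small $|\varepsilon|$, the polynomial $w-\varepsilon$ also has $n+1$ roots in $(0,1)$. Replace the chosen coordinates by them.

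Their first $n$ elementary symmetric functions do not change, and the last is affine in $\varepsilon$. By Newton's identities, $p_1,\dots,p_n$ do not change, $p_{n+1}$ changes by $(n+1)\varepsilon$, and every $p_r$ with $r\le2n$ is affine in $\varepsilon$. So we remain in $\mathcal K$, and $\Phi$ is affine in $\varepsilon$. By minimality, $\Phi$ is constant. Taking $\varepsilon<0$ now contradicts the choice of $\pi^*$.

**Part (b).** Suppose that $\pi^*$ has $n$ interior levels $s_1,\dots,s_n$, each used at least twice. We show that it uses neither endpoint.

By the Vandermonde determinant, the gradients of $p_1,\dots,p_n$ restricted to the interior coordinates are linearly independent. So the gradients of all active constraints, including the bounds, are linearly independent. In this situation Lagrange multipliers exist, those of the bounds are nonnegative, and the Hessian of the Lagrangian is nonnegative on directions tangent to all active constraints (Nocedal and Wright, 2006, Theorems 12.1 and 12.5).

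Thus there is a polynomial $\psi$, differing from $\phi$ only in terms of degree at most $n$, with $\psi'(s_i)=0$ for all $i$, and
$$\psi'(0)\ge0\ \text{ if $0$ is used},\qquad\psi'(1)\le0\ \text{ if $1$ is used}. \tag{11}$$
Raising one coordinate at $s_i$ and lowering another at the same rate is a tangent direction. Hence $\psi''(s_i)\ge0$.

Put $w(t)=\prod_{i=1}^n(t-s_i)$. The polynomial $\psi'$ is nonzero, is divisible by $w$, and has degree at most $2n-1$. Partial fractions give
$$\frac{\psi'(t)}{w(t)^2}=\sum_{i=1}^n\frac{\omega_i}{t-s_i},\qquad\omega_i=\frac{\psi''(s_i)}{w'(s_i)^2}\ge0,$$
and some $\omega_i$ is positive. Therefore $\psi'(0)<0<\psi'(1)$. By (11), neither endpoint is used.

Corollary 8 lists the possibilities when $n=2$. ∎

### B.3 Proof of Proposition 10

Let $q=2d+2$, and write $\operatorname{osc}P=\max_{\mathcal S}P-\min_{\mathcal S}P$. Markov's inequality states that a polynomial $g$ of degree at most $q$ on $[0,1]$ satisfies $|g'|\le q^2(\max g-\min g)$. Restricting to segments, any polynomial $P$ of degree at most $q$ satisfies
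$$|\partial_{y'-y}P(y)|\le q^2\operatorname{osc}P\qquad(y,y'\in\mathcal S).$$

Let $\pi^*$ be the minimizer being rounded, and put $v=\delta m(\pi'-\pi^*)$. Both $y_\pm=\mu\mathbf 1\pm v$ lie in $\mathcal S$, and $2v=(y_+-y)-(y_--y)$. Hence $|\partial_vP|\le q^2\operatorname{osc}P$ throughout $\mathcal S$. Applying this to $f$ and then to $\partial_vf$ gives $|\partial_v^2f|\le2q^4\operatorname{osc}f$.

Rounding leaves coordinates equal to $0$ or $1$ unchanged. So both $v$ and $-v$ are feasible directions at $\pi^*$, and $\partial_vf(\pi^*)=0$. Taylor's theorem gives $f(\pi')-f(\pi^*)\le q^4\operatorname{osc}f/(\delta m)^2$. Since $f(\pi^*)\le\min_{\mathcal S_m}f$, the bound follows.

Under the additional conditions, $a_j$ and $b_j$ are $O(m)$, and $\rho_0\le\sum_j(\sum_l|D^{(jl)}|)^2=O(Mm^2)$. The quantities $H,A_0,A_1,A_2,K_w,K_b$ are $O(N)$. Every $V_r$ is therefore $O(1/M)$, and so is $\operatorname{osc}f$. ∎

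### B.4 Proof of Theorem 11

We first show that the estimation error can be prescribed.

**Lemma 15.** *Let $d\ge1$, and let $E$ be a polynomial in $z$ of degree at most $d+1$. There are outcomes of order $d$ such that $\hat\tau-TTE=E(z)$ whenever $\sum_iz_i=n_t$.*

*Proof.* Let $Q=\kappa E+c(\sum_iz_i-n_t)^2$, reduced to multilinear form. The square is positive at $\mathbf 0$ and at $\mathbf 1$, so we can choose the constant $c$ with $\mu Q(\mathbf 1)+(1-\mu)Q(\mathbf 0)=0$.

We construct outcomes with $\sum_i(z_i-\mu)Y_i=Q$, one monomial at a time. For $z_I=\prod_{k\in I}z_k$ with $I\ne\emptyset$, choose $i\in I$ and add the appropriate multiple of $z_I/(1-\mu)$ to $Y_i$. For the constant term, add a multiple of $1/(z_1-\mu)$ to $Y_1$. These outcomes have order $d$. By (1), $\kappa\hat\tau=Q(z)$ and $\kappa\,TTE=\mu Q(\mathbf 1)+(1-\mu)Q(\mathbf 0)=0$. ∎

Let $S$ be the set of counts $m\pi_j$ in the target design, and put $\Delta_r(z)=\sum_jk_j^r-\sum_j(m\pi_j)^r$. If $|S|\le d+1$, let $\mathcal P$ consist of the polynomials $\prod_{s\in S}(k_j-s)$, for all $j$. Otherwise $|S|=d+2$ and $0,m\in S$, and we let $\mathcal P$ consist of
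$$(z_i-z_{i'})\prod_{s\in S\setminus\{0,m\}}(k_j-s),\qquad i,i'\in\mathcal C_j,\quad1\le j\le M. \tag{12}$$
In both cases these polynomials have degree at most $d+1$. They vanish simultaneously exactly when every $k_j$ lies in $S$.

**Part (a).** A distribution on $S$ is determined by its moments of orders $0,\dots,d+1$. The common zeros of $\mathcal P$ and $\Delta_1,\dots,\Delta_{d+1}$ in $\{0,1\}^N$ are thus exactly the assignments that $\pi$ can produce. A real vector space is not a finite union of proper subspaces, so some linear combination $E$ of these polynomials is nonzero at every other assignment. Distinct designs produce disjoint sets of assignments, and Lemma 15 proves (a).

**Part (b).** Write $S=\{0=s_0<s_1<\dots<s_{d+1}=m\}$. Let $\mathcal L\subset\mathcal S_m$ be the set of designs with counts in $S$ and $\Delta_1=\dots=\Delta_d=0$.

The polynomials (12) and $z_1\Delta_1,\dots,z_1\Delta_d$ vanish under every design in $\mathcal L$. Under any other design, one of them has positive variance. Indeed, a count outside $S$ makes (12) nonzero with positive probability although its mean is zero, and a nonzero $\Delta_r$ makes $z_1\Delta_r$ nonconstant. As in (a), some linear combination $E_*$ vanishes on $\mathcal L$ and has positive variance under every other design. It now suffices to find a polynomial of degree at most $d+1$ whose variance is uniquely minimized on $\mathcal L$ at $\pi$. We can then add a large multiple of $E_*$ and use Lemma 15.

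Let $\nu$ be the distribution of counts in $\pi$. The distributions in $\mathcal L$ lie on the line $\nu_t=\nu+t\eta$, where
$$\eta(s_a)=\prod_{b\ne a}(s_a-s_b)^{-1}.$$
These divided-difference weights alternate in sign. They annihilate polynomials of degree at most $d$, and $\int k^{d+1}d\eta=1$. The moments $\xi_r=\int k^rd\nu_t$ are thus constant for $r\le d$ and affine in $t$ otherwise, and $\xi_{d+1}$ has slope one.

Assume $M\ge6$, and consider the mean-zero polynomial
$$E_0=(k_1^d-k_2^d)(k_3-k_4)+(k_1-k_2)(k_3^d-k_4^d).$$
By inclusion–exclusion over coincident indices, $\mathbb EE_0^2$ is a polynomial of weight $2d+2$ in the $\xi_r$. Its coefficients depend only on $M$ and $d$. As $M\to\infty$, they converge to the coefficients for independent sampling, under which
$$\mathbb EE_0^2=8(\xi_{2d}-\xi_d^2)(\xi_2-\xi_1^2)+8(\xi_{d+1}-\xi_d\xi_1)^2 .$$
Here the coefficient of $\xi_{d+1}^2$ is $16$ if $d=1$ and $8$ otherwise. No other monomial of weight at most $2d+2$ is nonlinear in $t$. For $M\ge M_0(d)$, therefore,
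$$\operatorname{Var}E_0=q_0+q_1t+q_2t^2\quad\text{on }\mathcal L,\qquad q_2>0 .$$

It remains to cancel $q_1$. Take distinct $i,i'\in\mathcal C_5$, and put
$$E_1=(z_i-z_{i'})\prod_{a=2}^d(k_5-s_a),\qquad E_2=g(k_5)-g(k_6),\qquad g(k)=\prod_{a\notin\{0,2\}}(k-s_a).$$
Both have degree $d$. The variance of $E_1$ is a positive multiple of $\nu_t(s_1)$. The variance of $E_2$ is $\frac{2M}{M-1}\operatorname{Var}_{\nu_t}g$. Since $\int g\,d\eta=0$, this is affine in $t$, and its slope has the sign of $g(s_0)^2\eta(s_0)+g(s_2)^2\eta(s_2)$. The two variances thus have nonzero slopes of opposite signs.

Exchanging clusters 1 and 2 preserves the law of $Z$, reverses the sign of $E_0$, and fixes $E_1$ and $E_2$. So $E_0$ is uncorrelated with both. Adding a suitable multiple of one of them to $E_0$ gives variance $\text{const}+q_2t^2$, which is uniquely minimized at $t=0$. ∎

## C Analysis of Arbitrary Within-cluster Interference

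### C.1 A concavity lemma

Keep $\mu$ and $\kappa$ fixed, and define $G(z)=\kappa^{-1}\sum_i(z_i-\mu)Y_i(z)-TTE$ on all of $\{0,1\}^N$. Describe a design by its histogram $h$, where $h(k)$ is the number of clusters with $k$ treated units, and put $\nu=h/M$. We temporarily allow any total number of treated units. A *fiber* is the set of all distributions on $\{0,\dots,m\}$ with given moments $\xi_r=\int k^rd\nu$, for $r=1,\dots,n$.

**Lemma 16.** *Under Assumption 12, there are polynomials $B(\nu)$ and $\Psi(\nu)$, of degrees at most $n$ and $2n$, that equal the mean and variance of $G(Z)$ whenever $M\nu$ is an integer histogram. On every fiber, $B$ is affine and $\Psi$ is concave. If $Y^{\rm in}=0$, then $B$ is constant on every fiber.*

*Proof.* Write $G=U+Q$, where $U=\sum_jF_j$, each $F_j$ depends only on cluster $j$, and $Q$ is multilinear of degree at most $n$. Let $g_j(k)$ and $v_j(k)$ be the mean and variance of $F_j$ given $k_j=k$. Then $\mathbb EU=\sum_j\int g_j\,d\nu$ is linear in $\nu$. By (5),
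$$\operatorname{Var}U=\sum_j\int v_j\,d\nu+\frac M{M-1}\sum_j\operatorname{Var}_\nu(g_j-\bar g),$$
which is a concave quadratic in $\nu$.

By (10), $\mathbb EQ$ and $\operatorname{Var}Q$ are polynomials of weights at most $n$ and $2n$ in the $\xi_r$. On a fiber, the first is constant and the second is affine.

For the covariance, let $|I|\le n$ and condition on $k_j=k$. The expectation of $F_j\prod_{i\in I}Z_i$ is a function of $k$ times a symmetric polynomial of degree at most $n$ in the other $M-1$ counts. Those counts have power sums $M\xi_r-k^r$. Thus
$$\mathbb E[UQ]=\sum_k\nu(k)P_k(\xi_1,\dots,\xi_n)$$
for polynomials $P_k$ of degree at most $n$. It follows that $\operatorname{Cov}(U,Q)$ is a polynomial in $\nu$ of degree at most $n+1\le2n$, and that it is affine on each fiber. Take $B=\mathbb EU+\mathbb EQ$ and $\Psi=\operatorname{Var}U+2\operatorname{Cov}(U,Q)+\operatorname{Var}Q$, defined for all $\nu$ by these formulas. ∎

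### C.2 Proof of Theorem 13

**Part (a).** Among the optimal histograms, choose $h$ maximizing $\sum_kh(k)^2$. Fix $s\ge n+2$. If $h$ has fewer than $s$ levels, then $h_s=0$ and (4) is trivial. Otherwise, consider the vectors $g$ supported on the $s$ most used levels, with entries in $\{0,\dots,h_s\}$. There are $(h_s+1)^s$ of them. The list $(\sum_kg(k)k^r)_{r=0}^n$ takes at most
$$\prod_{r=0}^n(sh_sm^r+1)\le\{s(h_s+1)\}^{n+1}m^{n(n+1)/2}$$
values.

If (4) fails, two distinct vectors $g,g'$ have the same list. Then $h\pm(g-g')$ are nonnegative integer histograms with $M$ clusters, and they lie in the same fiber as $h$. In particular, both treat $n_t$ units. By concavity and the optimality of $h$, both are optimal. One of them has a larger sum of squares, a contradiction.

Putting $h_s\ge1$ in (4) bounds the number of levels, and (4) itself bounds each $h_s$ with $s\ge d+3$. If $Y^{\rm in}=0$, the MSE $\Psi+B^2$ is also concave on fibers, and the same proof applies.

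**Part (b).** Let $\Theta=\Psi$ for the variance and $\Theta=\Psi+B^2$ for the MSE. In both cases $\Theta$ has degree at most $q=2n$. Let $R_*^2$ be its minimum over $\mathcal S_m$, and take the fiber of an optimal design. For the MSE, intersect this fiber with the level set of $B$ through that design.

The result is a polytope on which $\Theta$ is concave, so it has a vertex $\nu^*$ with $\Theta(\nu^*)\le R_*^2$. The polytope is defined by nonnegativity and $n+1$ linear equations for the variance, or $n+2$ for the MSE. Accordingly, $\nu^*$ has at most $n+1$ or $n+2$ atoms.

Put $h^*=M\nu^*$, and give count $k$ to $\lfloor h^*(k)\rfloor$ clusters. The number $r$ of clusters left over is less than the number of atoms, so $r\le n$ for the variance and $r\le n+1$ for the MSE. The remaining budget is $\sum_kk\{h^*(k)-\lfloor h^*(k)\rfloor\}$, an integer in $[0,rm]$. Spread it over the $r$ remaining clusters. This gives $\pi\in\mathcal S_m$ of the required form. Let $R$ be the square root of its objective.

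To compare $R$ with $R_*$, we interpolate $\Theta(\nu^*)$ from integer histograms. Since $r\le q\le M$, there is an integer vector $0\le h^0\le\lfloor h^*\rfloor$ with total $M-q$. Put $y=h^*-h^0$, which is nonnegative with total $q$. Then
$$\Theta(\nu^*)=\sum_g\ell_g(y)\,\Theta\Big(\frac{h^0+g}M\Big),\qquad\ell_g(y)=\prod_{k=0}^m\binom{y(k)}{g(k)}, \tag{13}$$
where $g$ ranges over nonnegative integer vectors with total $q$. To see this, note that $\ell_g(g')=\mathbb I\{g=g'\}$ for such vectors. Their number, $\binom{q+m}m$, is the dimension of the space of polynomials of degree at most $q$ on the hyperplane $\sum_ky(k)=q$. So the $\ell_g$ form a Lagrange basis of that space. In particular, $\sum_g\ell_g(y)=1$.

For real $x\ge0$ we have $|\binom xa|\le\binom{x+a-1}a$, and the latter is the coefficient of $t^a$ in $(1-t)^{-x}$. Multiplying these series gives
$$\sum_g|\ell_g(y)|\le\binom{2q-1}q=:\Lambda .$$

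Each design $h^0+g$ shares at least $M-q$ counts with $\pi$. Using the same permutation, and the same within-cluster draws for the shared counts, couples the two assignments so that they differ in at most $q$ clusters. The two values of $G$ then differ by at most $\varepsilon=qL/M$. Their standard deviations, and likewise their $L^2$ norms, differ by at most $\varepsilon$. Every value of $\Theta$ on the right of (13) is therefore within $2R\varepsilon+\varepsilon^2$ of $R^2$, and
$$R_*^2\ge\Theta(\nu^*)\ge R^2-\Lambda(2R\varepsilon+\varepsilon^2).$$
Thus $(R-\Lambda\varepsilon)^2\le R_*^2+2\Lambda^2\varepsilon^2$, which gives $R\le R_*+3\Lambda\varepsilon=R_*+C_dL/M$. ∎
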